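# A Short Proof of the Cambini–Martein Second Order Optimality Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the necessary and the sufficient second order conditions of Cambini and Martein for a local maximum of a twice differentiable function over an arbitrary subset of a finite dimensional space, at a point with nonzero gradient. Their two second order tangent sets are described through one real sequence, the rescaled increment of the objective function. The necessary condition then follows from the sign of this sequence, and the sufficient one from its limit along a subsequence.

**Key words.** Second order optimality conditions, second order tangent sets, quadratic growth.

## 1 Introduction

Over an arbitrary feasible set, the Hessian and the tangent cone do not suffice for second order optimality conditions, because the curvature of the set also matters. Penot [5] and Cambini, Martein and Vlach [2] accounted for it by two second order tangent sets, one parabolic and one asymptotic; see [4] for recent developments. Cambini and Martein [1] refined the conditions of [2] by asking for convergence only along the gradient, which is assumed to be nonzero. Their main result is a necessary condition and a matching sufficient one [1, Theorems 3 and 4].

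The purpose of this note is to simplify the proof of that result. The original argument studies a sequence of second order correction vectors, normalizes it when it diverges, and evaluates the objective function along the outcome. We go in the opposite direction and recover the tangent vectors from the values of the objective function. The necessary condition then needs no cases and no subsequences, and the vectors needed for the sufficient condition are given by explicit formulas.

The ingredients are not new. The distinction between finite and infinite second order behaviour comes from [2, 5]. Second order difference quotients are the basis of [6, Chapter 13], and the idea of following a real sequence instead of correction vectors is explicit in Christof and Wachsmuth [3, Section 3]. Our contribution is to apply this idea directly to the sets of [1]. No result of these works is used in the proofs.

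## 2 Statement of the problem

We study

$$P:\quad \max f(x),\quad x\in S,$$

where $S$ is any subset of $X=\mathbb R^m$, endowed with any norm, and $f$ is a real function on an open set containing $S$. We fix $x_0\in S$ and assume throughout, as in [1], that $f'(x_0)\neq0$. We require $f$ to be twice Fréchet differentiable at $x_0$.

Write $g=f'(x_0)$, a row vector, and $H=f''(x_0)$. A prime on a vector denotes its transpose. Taylor's formula with Peano's remainder reads

$$f(x_0+h)-f(x_0)=gh+\tfrac12\,h'Hh+o(\|h\|^2). \tag{1}$$

Put $u=g'/(gg')$, so that $gu=1$. The orthogonal projection of $z\in X$ on the line generated by the gradient is

$$z^*=(gz)\,u .$$

**Definition 1**

A *$d$-sequence* is a sequence of pairs $(x_n,\alpha_n)$ with $x_n\in S$, $0<\alpha_n\to+\infty$ and $\alpha_n(x_n-x_0)\to d$. The Bouligand tangent cone $S'(x_0)$ consists of the vectors $d$ for which a $d$-sequence exists.

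Every $d$-sequence satisfies $x_n\to x_0$. We next recall the sets of [1], omitting $S$ and $x_0$ from the notation.

**Definition 2**

- $w\in T_2^*(d)$ if, for some $d$-sequence,
$$2\alpha_n[\alpha_n(x_n-x_0)-d]^*\to w.$$
- $w\in T_0^*(d)$ if, for some $d$-sequence and some $0<\beta_n\to+\infty$ with $\beta_n/\alpha_n\to0$,
$$\beta_n[\alpha_n(x_n-x_0)-d]^*\to w.$$

The sets of [2] are defined in the same way, but without the projection.

## 3 The second order optimality conditions

To each $d$-sequence we attach the real numbers

$$s_n=2\alpha_n^2\,\big(f(x_n)-f(x_0)\big).$$

**Lemma 1**

(A) Every $d$-sequence satisfies $s_n/(2\alpha_n)\to gd$.

If moreover $gd=0$, then:

(B) $T_2^*(d)$ consists of the vectors $(s-d'Hd)\,u$, where $s\in\mathbb R$ is the limit of $s_n$ for some $d$-sequence.

(C) $T_0^*(d)$ consists of the vectors $tu$, where $t\in\mathbb R$ is the limit of $\beta_ns_n/(2\alpha_n)$ for some $d$-sequence and some $0<\beta_n\to+\infty$ with $\beta_n/\alpha_n\to0$.

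*Proof.*
Put $h=x_n-x_0$ in (1) and multiply by $2\alpha_n^2$. Since $\alpha_n(x_n-x_0)\to d$, we get

$$s_n=2\alpha_n^2\,g(x_n-x_0)+d'Hd+o(1).$$

Division by $2\alpha_n$ gives (A). If $gd=0$, the same formula gives

$$2\alpha_n[\alpha_n(x_n-x_0)-d]^*=2\alpha_n^2\,g(x_n-x_0)\,u=\big(s_n-d'Hd+o(1)\big)\,u .$$

This yields (B) and, after multiplication by $\beta_n/(2\alpha_n)\to0$, it yields (C). ♦

The necessary condition [1, Theorem 3] is now immediate.

**Theorem 1**

Let $x_0$ be a local maximizer for $P$. Then:

i) $gd\le0$ for every $d\in S'(x_0)$;

ii) for every nonzero $d\in S'(x_0)$ with $gd=0$,

 (a) $gw+d'Hd\le0$ for every $w\in T_2^*(d)$,

 (b) $gw\le0$ for every $w\in T_0^*(d)$.

*Proof.*
By Lemma 1 and $gu=1$, the three left-hand sides are limits of $s_n/(2\alpha_n)$, of $s_n$ and of $\beta_ns_n/(2\alpha_n)$ respectively, along suitable $d$-sequences. Along any $d$-sequence, $s_n\le0$ for large $n$. ♦

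The sufficient condition [1, Theorem 4] comes with quadratic growth at no extra cost.

**Theorem 2**

Assume that:

i) $gd\le0$ for every $d\in S'(x_0)$;

ii) for every $d\in S'(x_0)$ with $\|d\|=1$ and $gd=0$,

 (a) $gw+d'Hd<0$ for every $w\in T_2^*(d)$,

 (b) $gw<0$ for every nonzero $w\in T_0^*(d)$.

Then $x_0$ is a strict local maximizer for $P$. More precisely, there is $c>0$ such that

$$f(x)\le f(x_0)-c\,\|x-x_0\|^2\quad\text{for all }x\in S\text{ near }x_0. \tag{2}$$

*Proof.*
If not, there are points $x_n\in S\setminus\{x_0\}$ tending to $x_0$ for which $\alpha_n=1/\|x_n-x_0\|$ gives $s_n>-1/n$. Along a subsequence,

$$\alpha_n(x_n-x_0)\to d\ \text{ with }\|d\|=1,\qquad s_n\to s\in[0,+\infty].$$

By (A) we have $gd\ge0$, so $gd=0$ by i).

If $s$ is finite, (B) gives $w=(s-d'Hd)\,u\in T_2^*(d)$. Then $gw+d'Hd=s\ge0$, contrary to (a).

If $s=+\infty$, take $\beta_n=2\alpha_n/s_n$, which is positive for large $n$. Then $\beta_n\to+\infty$ by (A), and $\beta_n/\alpha_n=2/s_n\to0$. Hence (C), with $t=1$, gives $u\in T_0^*(d)$. But $gu=1$, contrary to (b). ♦

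This completes the proof of the main result of [1].

**Remark 1**

The hypotheses of Theorem 2 are also necessary for (2). Indeed, assume (2). Theorem 1 gives i). It also gives (b), because $gw\ne0$ for every nonzero multiple $w$ of $u$. Finally, $\limsup s_n\le-2c$ along every $d$-sequence with $\|d\|=1$, so (B) gives (a). Characterizations of quadratic growth by other second order objects are known [3, Theorem 4.5; 6, Theorem 13.24].

**Remark 2**

In [1], each of the two proofs splits according to the convergence or divergence of the projected correction vectors. The divergent case calls for a normalization and a limit of unit vectors. In each of the four resulting cases, a Taylor formula with an intermediate point is rescaled and passed to the limit. Here Taylor's formula is used once, $d$ is the only vector obtained by compactness, and no continuity of $f''$ is involved.

The arguments of [3, 6] are also short, but their conditions concern a curvature functional or a second subderivative. To derive Theorems 1 and 2 from them, one must still relate that object to $T_2^*(d)$ and $T_0^*(d)$. Lemma 1 makes this intermediate object unnecessary.

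One alternative remains in our proof, between finite and infinite $s$. It corresponds to the two hypotheses (a) and (b), and neither can be dropped, as the following variant of [1, Examples 1 and 2] shows.

**Example 1**

In the Euclidean plane take $S=\{(t,t^p):t\ge0\}$ with $1<p\le2$, $f(x,y)=y$ and $x_0=(0,0)$. Then $x_0$ is not a local maximizer. The only unit tangent vector is $d=(1,0)$, and $gd=0$, so i) holds. For a $d$-sequence with $x_n=(t_n,t_n^p)$ we have $\alpha_nt_n\to1$ and $s_n=2(\alpha_nt_n)^2\,t_n^{p-2}$.

If $p=2$, then $s_n\to2$. By (C), $T_0^*(d)=\{0\}$, so (b) holds.

If $p<2$, then $s_n\to+\infty$. By (B), $T_2^*(d)=\emptyset$, so (a) holds.

## 4 Particular cases

For completeness, we recover the consequences drawn in [1, Section 4]. Consider the properties

(P1) $x-x_0\in S'(x_0)$ for all $x\in S$ near $x_0$;

(P2) for each $d\in S'(x_0)$, we have $x_0+td\in S$ for all small $t>0$.

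Convex sets satisfy (P1). Both properties hold if $S$ coincides near $x_0$ with $x_0+C$ for a closed cone $C$, since then $S'(x_0)=C$. In particular, both hold for polyhedral sets.

**Theorem 3**

Assume (P1) and condition i) of Theorem 2, and let $d\in S'(x_0)$ satisfy $\|d\|=1$ and $gd=0$. Then condition (b) of Theorem 2 holds for $d$, and condition (a) holds for $d$ whenever $d'Hd<0$. If (P2) also holds, then (a) is equivalent to $d'Hd<0$.

*Proof.*
By (P1) and i), every $d$-sequence satisfies, for large $n$,

$$g[\alpha_n(x_n-x_0)-d]^*=\alpha_n\,g(x_n-x_0)\le0 .$$

Hence $gw\le0$ for all $w\in T_2^*(d)\cup T_0^*(d)$. The inequality is strict when $w\ne0$, since $w$ is a multiple of $u$. This proves the first two assertions.

Under (P2), the choice $x_n=x_0+d/n$, $\alpha_n=n$ for large $n$ shows that $0\in T_2^*(d)$. Thus (a) implies $d'Hd<0$. ♦

Together with Theorem 2, this gives the sufficient conditions of [1] for convex sets, closed local cones and polyhedral sets.

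## References

[1] Cambini A., Martein L.: "Second order optimality conditions", Report n. 126, Department of Statistics and Applied Mathematics, University of Pisa, 1997.

[2] Cambini A., Martein L., Vlach M.: "Second order tangent sets and optimality conditions", Mathematica Japonica 49 (1999) 451–461.

[3] Christof C., Wachsmuth G.: "No-gap second-order conditions via a directional curvature functional", SIAM Journal on Optimization 28 (2018) 2097–2130. Numbering as in arXiv:1707.07579.

[4] Ouyang W., Ye J.J., Zhang B.: "New second-order optimality conditions for directional optimality of a general set-constrained optimization problem", arXiv:2404.17696, 2024.

[5] Penot J.P.: "Second-order conditions for optimization problems with constraints", SIAM Journal on Control and Optimization 37 (1998) 303–318.

[6] Rockafellar R.T., Wets R.J.-B.: *Variational Analysis*, Springer, Berlin, 1998.
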